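# On the decidability frontier of superset repairs for data-graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph database that violates its integrity constraints can sometimes be repaired by adding nodes and edges. For a fixed set of Reg-GXPath constraints, the existence of such a superset repair is known to be decidable in polynomial time if the constraints are positive, and it can be undecidable if they use path complement. We classify all fragments obtained by allowing or forbidding each of seven operators, for finite data-graphs over an infinite set of data values.

For fixed sets of node constraints, path complement is the only source of undecidability. Without it, every repairable data-graph has a repair of linear size, and the problem is in NP. If path constraints are also allowed, then one edge label and one occurrence of node negation give undecidability, provided that intersection or either data comparison is available. Without complement, intersection and data comparisons, every fixed set of constraints gives a problem that is in P or NP-complete.

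## 1 Introduction

Graph databases store information both in their topology and in the values held by their nodes, and integrity constraints have to speak about both. When a database violates its constraints, a standard response is to look for a *repair*, a consistent database that differs minimally from it (Arenas, Bertossi, & Chomicki, 1999). If the stored facts are trusted but incomplete, the appropriate repairs only add information. These are the *superset repairs*.

Abriola, Cifuentes, Martínez, Pardal and Pin (2023a) studied repairs under constraints written in Reg-GXPath (Libkin, Martens, & Vrgoč, 2016). In their framework a node constraint must hold at every node, and a path constraint must hold at every pair of nodes. They proved that superset repairs can be computed in polynomial time for fixed positive constraints. They also proved that the existence of a repair is undecidable for a fixed set of path constraints, and for node constraints given as part of the input. Both reductions use path complement. The case of a fixed set of node constraints was left open.

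Many natural constraints fall between these results. Consider a staff database with the following three rules:

$$\langle\downarrow_{\rm supervisor}\rangle,\qquad \neg\langle\downarrow_{\rm supervisor}\cap\downarrow_{\rm auditor}\rangle,\qquad \epsilon\,\cup\downarrow_{\rm contact}.$$

The first says that everybody has a supervisor. The second says that nobody is supervised and audited by the same person. The third, a path constraint, says that any two distinct people are in contact. This set is not positive, yet it uses no path complement. We will see that every fixed set of rules of the first two kinds gives a problem in NP, while rules of the third kind can lead to undecidability.

Our contributions concern finite data-graphs over an infinite set of data values:

- We prove undecidability **without path complement**. One edge label, one fixed positive path constraint and one fixed negated positive node expression suffice. Any one of intersection, data equality and data inequality can be used, and neither inverses nor the Kleene star are needed (Theorem 6).
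- For every fixed set of **node constraints without path complement**, we prove that a repairable data-graph has a repair of linear size, so the problem is in NP. All other operators may be nested freely (Theorem 13). With complement, a single fixed node constraint can be undecidable, which answers the open question (Corollary 7).
- For node and path constraints without complement, intersection and data comparisons, we prove a **dichotomy**: every fixed set gives a problem that is in P or NP-complete (Theorem 19). When such constraints are part of the input and contain no counters, the problem is NEXPTIME-complete (Theorem 20).

Together with the known positive case, these results determine the data complexity of all 128 fragments defined by seven optional operators, with and without path constraints (Theorem 5).

Section 2 fixes the notation, and Section 3 states and proves the classification. Sections 4 and 5 discuss earlier work and the remaining questions. Two inductive proofs are given in the Appendix.

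## 2 Definitions

Throughout, $\Sigma_e$ is an arbitrary non-empty finite set of edge labels and $\Sigma_n$ is a countably infinite set of data values. A *data-graph* $G=(V,L,D)$ has a **finite** set of nodes $V$, an edge map $L:V\times V\to\mathcal P(\Sigma_e)$ and a data map $D:V\to\Sigma_n$. We write $|G|$ for $|V|$. A *homomorphism* is a map on nodes that preserves labelled edges. It need not preserve data values.

The path and node expressions of Reg-GXPath are

$$\alpha,\beta::=\epsilon\mid\ \downarrow_a\ \mid\ \downarrow_a^-\ \mid[\varphi]\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\overline\alpha,$$

$$\varphi,\psi::=c^=\mid c^{\neq}\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\neg\varphi\mid\langle\alpha\rangle\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle,$$

with $a\in\Sigma_e$ and $c\in\Sigma_n$. We regard the wildcard and the counters $\alpha^{n,m}$ as abbreviations of finite unions of concatenations. This makes no difference for fixed constraints.

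A path expression denotes a binary relation $[\![\alpha]\!]_G$ on $V$. The expressions $\epsilon$, $\downarrow_a$ and $\downarrow_a^-$ denote the identity, the $a$-edges and their inverses. The test $[\varphi]$ is the identity restricted to the nodes satisfying $\varphi$. The other operations are composition, union, intersection, reflexive transitive closure and complement in $V\times V$. We put $\alpha_G(x)=\{y:(x,y)\in[\![\alpha]\!]_G\}$.

Boolean connectives have their usual meaning, and a node $x$ satisfies:

- $c^=$ if $D(x)=c$, and $c^{\neq}$ if $D(x)\ne c$;
- $\langle\alpha\rangle$ if $\alpha_G(x)\neq\emptyset$;
- $\langle\alpha=\beta\rangle$ if $D(y)=D(y')$ for some $y\in\alpha_G(x)$ and $y'\in\beta_G(x)$;
- $\langle\alpha\neq\beta\rangle$ if $D(y)\neq D(y')$ for some $y\in\alpha_G(x)$ and $y'\in\beta_G(x)$.

**Fragments.** We treat seven operators as optional: node negation ($\neg$), path complement ($\mathrm{co}$), intersection ($\cap$), the comparisons $\langle\alpha=\beta\rangle$ ($=$) and $\langle\alpha\ne\beta\rangle$ ($\neq$), inverse ($\mathrm{inv}$) and star ($*$). For a set $O$ of these operators, $\mathcal L(O)$ consists of the expressions whose optional operators lie in $O$. The tests $c^=$ and $c^{\neq}$ are always available.

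An expression is *positive* if it uses neither $\neg$ nor $\mathrm{co}$. It is *complement-free* if it does not use $\mathrm{co}$, and *navigational* if it belongs to $\mathcal L(\neg,\mathrm{inv},*)$.

**Definition 1 (Consistency).** Let $R$ be a finite set of node and path expressions, called constraints. A data-graph $G$ is *consistent* with $R$, written $G\models R$, if every node satisfies every node expression in $R$, and $[\![\alpha]\!]_G=V\times V$ for every path expression $\alpha\in R$.

We write $|R|$ for the total length of $R$ and $\Sigma_n^R$ for the set of values mentioned in $R$.

**Repairs.** We write $G\subseteq H$ if all nodes and labelled edges of $G$ belong to $H$, and the nodes of $G$ have the same values in both.

**Definition 2 (Superset repair).** A *superset repair* of $G$ with respect to $R$ is a $\subseteq$-minimal data-graph $H$ such that $G\subseteq H$ and $H\models R$.

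From now on, "repair" means superset repair. A data-graph has finitely many subgraphs, which gives the following fact.

**Observation 3.** Every consistent superset of $G$ contains a repair of $G$.

## 3 Computing repairs

For each fixed set $R$ we consider the following problem.

> **Problem:** ∃SUPERSET-REPAIR$(R)$
>
> **Input:** A data-graph $G$.
>
> **Output:** Whether $G$ has a repair with respect to $R$.

We use two known results.

**Theorem 4.**

1. (Libkin et al., 2016.) Whether $G\models R$ can be decided in time polynomial in the sizes of $G$ and $R$.
2. (Abriola et al., 2023a.) If $R$ is positive, then ∃SUPERSET-REPAIR$(R)$ is in P.

By part 1 and Observation 3, the problem is always recursively enumerable (r.e.). The rest of this section proves the following classification.

**Theorem 5.** Let $O$ be a set of optional operators, and let $R$ range over the finite subsets of $\mathcal L(O)$.

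- **(a)** If $\neg,\mathrm{co}\notin O$, then ∃SUPERSET-REPAIR$(R)$ is in P for every $R$.
- **(b)** If $\neg\in O\subseteq\{\neg,\mathrm{inv},*\}$, then for every $R$ the problem is in P or NP-complete. It is NP-complete for some set of node constraints.
- **(c)** Suppose that $\neg\in O$, $\mathrm{co}\notin O$, and $O$ contains at least one of $\cap$, $=$, $\neq$. Then the problem is in NP for every set of node constraints, and NP-complete for some. It is r.e.-complete for some set consisting of one path constraint and one node constraint.
- **(d)** If $\mathrm{co}\in O$, then the problem is r.e.-complete for some single node constraint.

All our lower bounds use a single edge label, and we write $\downarrow$ for a step along it.

### 3.1 Undecidable cases

A positive path constraint can require that any two distinct nodes be linked. Forbidding a link between two nodes then forces them to be equal. This is enough to build a grid.

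**Theorem 6.** For each $o\in\{\cap,=,\neq\}$ there are a path expression $\alpha$ and a node expression $\psi$, both in the positive fragment $\mathcal L(o)$, such that ∃SUPERSET-REPAIR$(\{\alpha,\neg\psi\})$ is r.e.-complete.

*Proof.* Fix a deterministic Turing machine whose tape is infinite to the right and whose halting problem on non-empty inputs is r.e.-complete. We may assume that it never leaves the tape. By keeping a step counter, it also never repeats a configuration before halting. A halting configuration counts as its own successor.

Let $C$ be the set of *colours* consisting of the tape symbols, the pairs (state, symbol), a left marker $\vdash$ and a second blank $\diamond$. Let $f:C^3\to C\setminus\{\vdash,\diamond\}$ compute the next content of a cell from the contents of that cell and its two neighbours, reading $\diamond$ as a blank. A *picture* is a map $t:\mathbb N^2\to C$ such that, for all $i,j$:

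- $t(i+1,j+1)=f(t(i,j),t(i+1,j),t(i+2,j))$;
- if $t(i,j)={\vdash}$, then $t(i,j+1)={\vdash}$;
- if $t(i,j)=\diamond$, then $t(i+1,j)=\diamond$.

Equivalently, $t$ avoids a fixed set $F$ of windows $\omega:\{0,1,2\}\times\{0,1\}\to C$.

For an input $w$, let $s_0\cdots s_m$ consist of $\vdash$, the initial configuration on $w$, and $\diamond$. Exactly one picture $t_w$ has a row $0$ beginning with this word, and its rows describe the run on $w$. If the machine does not halt, $t_w$ has infinitely many different rows. If it halts, there is $N>m$ such that

$$t_w(i,j)=t_w(\min(i,N),\min(j,N))\quad\text{for all }i,j.\tag{1}$$

*The constraints.* Regard the colours and five further symbols $r,u,n,k,h$ as distinct data values, and let $A$ be the set of all of them. A node is *auxiliary* if its value is in $A$, and *main* otherwise. For $\ell\in\{r,u,n,k\}$ and $c\in C$, define

$$\mathit{aux}=\bigvee_{d\in A}d^=,\qquad \mathit{main}=\bigwedge_{d\in A}d^{\neq},\qquad \mathit{col}_c=\langle\downarrow[c^=]\rangle,$$

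$$\mu={\downarrow}[\mathit{main}],\qquad\lambda_\ell={\downarrow}[\ell^=]\,\mu,\qquad \eta={\downarrow}[h^=]{\downarrow}.$$

Two expressions depend on the operator $o$:

| $o$ | $\nu$ | $\mathit{diff}(\beta,\gamma)$ |
|---|---|---|
| $\cap$ | $\lambda_n$ | $\langle(\beta\lambda_n)\cap\gamma\rangle$ |
| $=$ | $\lambda_n$ | $\langle\beta\lambda_n=\gamma\rangle$ |
| $\neq$ | ${\downarrow}[n^=\wedge\langle\lambda_k\neq\mu\rangle]\,\mu$ | $\langle\beta\neq\gamma\rangle$ |

The path constraint is

$$\alpha=\Big[\mathit{aux}\vee\Big(\langle\lambda_r\rangle\wedge\langle\lambda_u\rangle\wedge\bigvee_{c\in C}\mathit{col}_c\Big)\Big]\ \big(\epsilon\cup\nu\cup[\mathit{aux}]\eta\cup\eta[\mathit{aux}]\big).$$

Let $\chi$ be the disjunction of the following expressions:

1. $\mathit{diff}(\lambda_r,\lambda_r)$, $\mathit{diff}(\lambda_u,\lambda_u)$ and $\mathit{diff}(\lambda_r\lambda_u,\lambda_u\lambda_r)$;
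2. $\mathit{col}_c\wedge\mathit{col}_{c'}$, for all distinct $c,c'\in C$;
3. $\bigwedge_{i\le2,\,j\le1}\langle\lambda_r^i\lambda_u^j[\mathit{col}_{\omega(i,j)}]\rangle$, for all $\omega\in F$.

For $o\in\{\cap,=\}$ we take $\psi=\mathit{main}\wedge\chi$. When $o$ is $\neq$, we take

$$\psi=(\mathit{main}\wedge\chi)\ \vee\ \big(\mathit{main}\wedge\langle\epsilon\neq{\downarrow}[n^=]\lambda_k\rangle\big)\ \vee\ \big(n^=\wedge\langle\mu\neq\mu\rangle\big).\tag{2}$$

*The data-graph.* To *add an $\ell$-link from $x$ to $y$* means to add a new node $z$ with value $\ell$ and edges $x\to z\to y$. To *colour $x$ with $c$* means to add an edge from $x$ to a new node with value $c$.

The data-graph $G_w$ has main nodes $v_0,\dots,v_m$ with distinct values. Each $v_i$ is coloured with $s_i$, and there is an $r$-link from $v_i$ to $v_{i+1}$ for $i<m$. We show that the machine halts on $w$ if and only if $G_w$ has a consistent superset.

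$\Longrightarrow$) Take $N$ as in (1). Use $\{0,\dots,N\}^2$ as the set of main nodes, give them distinct values, and identify $(i,0)$ with $v_i$ for $i\le m$. Extend $G_w$ so that $(i,j)$ has colour $t_w(i,j)$, an $r$-link to $(\min(i+1,N),j)$ and a $u$-link to $(i,\min(j+1,N))$.

For each ordered pair of distinct main nodes $x,y$, add an $n$-link $x\to z\to y$ and a $k$-link from $z$ to $x$. Finally, add a *hub*: a node with value $h$ and with edges to and from all nodes, itself included.

Every node passes the initial test of $\alpha$. The hub makes $\eta$ universal. Moreover, $\nu$ relates all distinct main nodes, since their values differ. Hence $\alpha$ holds at all pairs.

At a main node, the two paths in each expression of item 1 lead to the same single node $y$. From $y$, the path $\lambda_n$ leads only to nodes with other values. So these expressions are false. Those of item 2 are false by construction, and those of item 3 are false by (1).

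The middle node $z$ of the $n$-link from $x$ to $y$ has $x$ as its only $\lambda_k$-successor and $y$ as its only $\mu$-successor. The last two disjuncts of (2) are therefore false as well.

$\Longleftarrow$) Let $H\supseteq G_w$ be consistent. We first claim that $\mathit{diff}(\beta,\gamma)$ holds at $x$ whenever $y\in\beta_H(x)$ and $y'\in\gamma_H(x)$ are distinct main nodes. The constraint $\alpha$ gives $y'\in\nu_H(y)$. For $o\in\{\cap,=\}$, the node $y'$ is then reached from $x$ by both $\beta\lambda_n$ and $\gamma$, which proves the claim.

When $o$ is $\neq$, we obtain a path $y\to z\to y'$ with $D(z)=n$. We also obtain nodes $p\in(\lambda_k)_H(z)$ and $p'\in\mu_H(z)$ with $D(p)\neq D(p')$. The second disjunct of (2) fails at $y$, so $D(y)=D(p)$. The third fails at $z$, so $D(y')=D(p')$. Thus $D(y)\neq D(y')$, and the claim follows.

By the claim, item 1 and the initial test of $\alpha$, the paths $\lambda_r$ and $\lambda_u$ define commuting total functions $\mathbf r$ and $\mathbf u$ on the main nodes. By the same test and item 2, each main node has exactly one colour.

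Let $t(i,j)$ be the colour of $\mathbf r^i\mathbf u^j(v_0)$. By item 3, $t$ is a picture. Its row $0$ begins with $s_0\cdots s_m$, so $t=t_w$. Row $j$ is determined by the node $\mathbf u^j(v_0)$, and $H$ is finite. Hence $t_w$ has finitely many different rows, and the machine halts. ∎

**Corollary 7.** There is a node expression $\varphi\in\mathcal L(\mathrm{co})$ such that ∃SUPERSET-REPAIR$(\{\varphi\})$ is r.e.-complete.

*Proof.* A path constraint $\alpha$ is equivalent to the node constraint $\neg\langle\overline\alpha\rangle$. Take $\alpha$ and $\psi$ from Theorem 6 for intersection, and rewrite $\neg\langle\overline\alpha\rangle\wedge\neg\psi$ using

$$\beta\cap\gamma\equiv\overline{\overline\beta\cup\overline\gamma},\qquad\neg\theta\equiv\big\langle\,\overline{\overline\epsilon\cup[\theta]}\,\big\rangle.\qquad∎$$

The first sentence of this proof, applied to the fixed path constraints of Abriola et al. (2023a), already answers their question. The harder matter is whether complement is necessary, and we turn to it next.

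### 3.2 Node constraints without complement

One negation is enough to lose tractability, unless P = NP.

**Proposition 8.** There is a set $R\subseteq\mathcal L(\neg)$ of node constraints for which ∃SUPERSET-REPAIR$(R)$ is NP-hard.

*Proof.* We reduce from 3-colourability. Use values $v,1,2,3$, put $\mathit{col}_i=\langle\downarrow[i^=]\rangle$, and let $R$ consist of

$$v^{\neq}\vee\bigvee_{i=1}^3\mathit{col}_i\qquad\text{and}\qquad\neg\bigvee_{i=1}^3\big(v^=\wedge\mathit{col}_i\wedge\langle\downarrow[v^=\wedge\mathit{col}_i]\rangle\big).$$

Given a graph, orient its edges arbitrarily and give all its vertices the value $v$. A proper colouring yields a consistent superset: add three nodes with values $1,2,3$ and an edge from each vertex to its colour. Conversely, in a consistent superset every vertex satisfies some $\mathit{col}_i$, and any choice of such indices is a proper colouring. ∎

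For the upper bound, we start with an arbitrary consistent superset $H$ of $G$. We attach a private copy of $H$ to each node of $G$, and then replace each copy by one of bounded size.

The difficulty lies in the data. The replacement requires each copy to share only boundedly many values with the rest of the graph. But renaming values can violate an expression $\neg\langle\alpha\ne\beta\rangle$, which may force distant nodes to carry equal values. We will show that only boundedly many values need to be kept in each copy.

For a set $\Phi$ of node expressions, call a path expression *$\Phi$-based* if it is built from $\epsilon$, $\downarrow_a$, $\downarrow_a^-$ and tests $[\varphi]$ with $\varphi\in\Phi$, using concatenation, union, intersection and star.

**Lemma 9.** Let $g:G\to G'$ be a homomorphism such that $g(x)$ satisfies every $\varphi\in\Phi$ that $x$ satisfies. Then $g(\alpha_G(x))\subseteq\alpha_{G'}(g(x))$ for all nodes $x$ and all $\Phi$-based $\alpha$.

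*Proof.* The atomic cases are immediate from the hypotheses. Each of the four operations preserves the property, since we can apply $g$ to the intermediate nodes. ∎

A node $z$ *separates* $x$ from $y$ if every walk from $x$ to $y$ in the underlying undirected graph contains $z$. We allow $z=x$ and $z=y$.

**Lemma 10 (Splitting).** For every $\Phi$-based $\alpha$ there is a finite set $S(\alpha)$ of pairs of $\Phi$-based expressions, using only tests of $\alpha$, such that the following hold in every data-graph $G$.

1. $[\![\alpha'\alpha'']\!]_G\subseteq[\![\alpha]\!]_G$ for all $(\alpha',\alpha'')\in S(\alpha)$.
2. If $y\in\alpha_G(x)$ and $z$ separates $x$ from $y$, then $z\in\alpha'_G(x)$ and $y\in\alpha''_G(z)$ for some $(\alpha',\alpha'')\in S(\alpha)$.

The idea is that both branches of an intersection must pass through $z$, so they can be cut there simultaneously. The proof is in the Appendix.

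Now fix a set $R$ of complement-free node constraints, and let $\Phi$ be the set of its node subexpressions. Let $B$ be the set of second components of the pairs in $S(\alpha)\cup S(\beta)$, taken over all $\langle\alpha\ne\beta\rangle\in\Phi$.

Let $G\subseteq H\models R$, and let $D$ be the data map of $H$. For $v\in V_G$, the set of values *protected at $v$* is

$$P(v)=\{D(v)\}\ \cup\ \Sigma_n^R\ \cup\ \{d: D(\gamma_H(v))=\{d\}\text{ for some }\gamma\in B\}.$$

Its size is at most $p=1+|\Sigma_n^R|+|B|$, a number that depends only on $R$.

Let $\rho_v$ fix the values in $P(v)$ and send the other values of $H$ injectively to fresh values. Here "fresh" means that they occur neither in $H$ nor in $R$, and that no other $\rho_u$ uses them. Then

$$\rho_u(d)=\rho_v(d')\ \text{ implies }\ d=d'.\tag{3}$$

Let $H_v$ be a copy of $H$ with nodes $(v,x)$ and values $\rho_v(D(x))$. Form the disjoint union of the $H_v$ for $v\in V_G$, identify $(v,v)$ with $v$, and add the edges of $G$. Call the result $J$. Since $D(v)\in P(v)$, we have $G\subseteq J$.

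**Lemma 11.** $J\models R$.

*Proof.* The projection $\pi:J\to H$, given by $\pi(v,x)=x$, is a homomorphism. So are the maps $\iota_v:H\to J$, given by $\iota_v(x)=(v,x)$. We show by induction on $\varphi\in\Phi$ that a node $x$ satisfies $\varphi$ in $J$ if and only if $\pi(x)$ satisfies $\varphi$ in $H$.

For $c^=$ and $c^{\neq}$ this follows from the choice of the $\rho_v$. The Boolean cases are immediate. In the remaining cases, the induction hypothesis lets us apply Lemma 9 to $\pi$ and to each $\iota_v$, for path expressions based on the proper node subexpressions of $\varphi$. Let $x$ belong to $H_u$.

Suppose that $\pi(x)$ satisfies $\langle\alpha\rangle$, $\langle\alpha=\beta\rangle$ or $\langle\alpha\neq\beta\rangle$. Then $\iota_u$ maps its witnesses to witnesses for $x$, because $\rho_u$ is injective. Conversely, if $x$ satisfies $\langle\alpha\rangle$ or $\langle\alpha=\beta\rangle$, then $\pi$ maps its witnesses to witnesses for $\pi(x)$, by (3).

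It remains to show that if $\pi(x)$ does not satisfy $\langle\alpha\neq\beta\rangle$, then neither does $x$. Take $y\in\alpha_J(x)$ and $y'\in\beta_J(x)$. The sets $\alpha_H(\pi(x))$ and $\beta_H(\pi(x))$ are then both non-empty, so all their nodes have one common value $d$. We claim that $y$ has value $\rho_u(d)$ in $J$. The same argument applies to $y'$, so the claim finishes the proof.

The claim is clear if $y$ belongs to $H_u$. Suppose that $y$ belongs to $H_v$ with $v\neq u$, and let $z$ be either $u$ or $v$. Only edges of $G$ join different copies, so $z$ separates $x$ from $y$. Lemma 10 gives $(\alpha',\alpha'')\in S(\alpha)$ with $z\in\alpha'_J(x)$ and $y\in\alpha''_J(z)$.

Applying $\pi$, we get $z\in\alpha'_H(\pi(x))$ and $\pi(y)\in\alpha''_H(z)$. By Lemma 10(1),

$$\emptyset\neq\alpha''_H(z)\subseteq\alpha_H(\pi(x)).$$

Therefore $D(\alpha''_H(z))=\{d\}$, and $d\in P(z)$. This holds for both $z=u$ and $z=v$. Hence the value of $y$ is $\rho_v(d)=d=\rho_u(d)$. ∎

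To shrink the copies we use a standard composition property of monadic second-order logic (MSO); see Makowsky (2004). The union of two relational structures is formed by uniting their universes and their relations.

**Lemma 12.** Let $\mathfrak A,\mathfrak A',\mathfrak B$ be structures over a finite relational signature. Suppose that each of $\mathfrak A$ and $\mathfrak A'$ shares with $\mathfrak B$ exactly the elements of a tuple $\bar a$. If $(\mathfrak A,\bar a)$ and $(\mathfrak A',\bar a)$ satisfy the same MSO sentences of quantifier rank at most $q$, then so do $\mathfrak A\cup\mathfrak B$ and $\mathfrak A'\cup\mathfrak B$.

*Proof.* In the $q$-round MSO Ehrenfeucht–Fraïssé game, Duplicator follows her winning strategy on $(\mathfrak A,\bar a)$ and $(\mathfrak A',\bar a)$, and copies the moves on $\mathfrak B$. The two strategies agree on $\bar a$. Every tuple in a relation of a union comes from one of its two parts, so she wins. ∎

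**Theorem 13.** For every finite set $R$ of complement-free node constraints there is a constant $c_R$ such that every data-graph $G$ with a repair has a repair with at most $c_R|G|$ nodes. Consequently, ∃SUPERSET-REPAIR$(R)$ is in NP.

*Proof.* Represent a data-graph $X$ by a structure $\widehat X$ whose elements are the nodes of $X$ and the values occurring in $X$. It has a unary predicate for the nodes, a binary relation for each edge label, a binary relation for the data map, and a unary predicate for each value in $\Sigma_n^R$.

The star is definable in MSO, and all other operators are first-order. Hence $X\models R$ is expressed on $\widehat X$ by an MSO sentence. Let $q$ be its quantifier rank.

A *piece* is a tuple $(X,x,d_1,\dots,d_s)$ with $s\le p$, where $X$ is a data-graph, $x$ is one of its nodes, and the $d_i$ are distinct values occurring in $X$. We require that $d_1$ be the value of $x$, and that every value of $\Sigma_n^R$ occurring in $X$ be among the $d_i$.

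Two pieces are *equivalent* if they have the same $s$ and the structures $(\widehat X,x,d_1,\dots,d_s)$ satisfy the same MSO sentences of rank at most $q$. There are finitely many equivalence classes. Choose one representative of each, and let $c_R$ bound their numbers of nodes.

Let $G$ have a repair $H$. We may assume that $G$ is non-empty, since the empty graph is its own repair. Construct $J$ as above. Each $H_v$ is a piece when we distinguish $v$ and the values of $P(v)$ that occur in $H$. Its other values occur nowhere else in $J$.

Let $\mathfrak B$ represent $G$ together with all copies other than $H_v$, with the distinguished values of $H_v$ added as elements. Then $\widehat J=\widehat{H_v}\cup\mathfrak B$, and the two parts share exactly the distinguished elements.

Take the representative of the class of $H_v$. Rename its distinguished elements to those of $H_v$, and its other nodes and values to fresh ones. By equivalence, the $i$-th distinguished value equals a given $c\in\Sigma_n^R$ in one piece exactly when it does in the other. The renaming is therefore an isomorphism of the associated structures.

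Substitute this piece for $H_v$. The result is a data-graph containing $G$, and it satisfies $R$ by Lemmas 11 and 12. The unprotected values of the other copies remain private to them, so we can repeat the substitution for every $v\in V_G$. We obtain a consistent superset with at most $c_R|G|$ nodes, and it contains a repair.

For membership in NP, guess such a superset and check it by Theorem 4. Renaming values outside $G$ and $R$ injectively does not affect consistency, so they can be drawn from any pool of $c_R|G|$ fresh values. ∎

**Remark 14.** Linearly many new nodes can be necessary. Let $R=\{c^=\vee\langle\downarrow[c^=]\rangle,\ \neg\langle{\downarrow^-}\neq{\downarrow^-}\rangle\}$, and let $G$ consist of $n$ isolated nodes with distinct values other than $c$. Each node needs its own successor with value $c$, so the smallest repair has $2n$ nodes.

### 3.3 Navigational constraints

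We now allow path constraints again and assume that $R$ is navigational. Let $\Phi$ be the set of its node subexpressions. Fix a value $\bot\notin\Sigma_n^R$. The *sort* of a node is its value if that value lies in $\Sigma_n^R$, and $\bot$ otherwise.

A navigational path expression $\alpha$ is a regular expression whose letters are edge steps and tests. An *$\alpha$-walk* is a sequence of edge steps and successful tests that spells a word of $\alpha$. It is *proper* if it has at least one edge step. Thus $y\in\alpha_G(x)$ exactly when there is an $\alpha$-walk from $x$ to $y$, and such a walk is proper whenever $x\neq y$.

Path constraints can force certain kinds of node to occur at most once. The next definition keeps track of them.

**Definition 15.** A *template* $T=(M,K)$ consists of a data-graph $M$ with values in $\Sigma_n^R\cup\{\bot\}$ and a set $K\subseteq V_M$ of *kings*. A *placement* of $G$ in $T$ is a sort-preserving homomorphism $g:G\to M$ under which every king has at most one preimage.

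An *expansion* of $T$ is a data-graph $X$ with a surjective placement $g$ such that $L_X(x,y)=L_M(g(x),g(y))$ for all $x,y$. We write $T^{(t)}$ for the expansion that has $t$ copies of each non-king and the values of $M$. The template is *sound* if $T^{(2)}\models R$.

**Lemma 16 (Filtration).** There is a number $b_R=2^{O(|R|)}$, computable from $R$, with the following property. Every data-graph $H$ has a surjective sort-preserving homomorphism $\tau$ onto a data-graph $M$ with at most $b_R$ nodes and values in $\Sigma_n^R\cup\{\bot\}$, such that $x$ and $\tau(x)$ satisfy the same members of $\Phi$.

This is the filtration argument of Fischer and Ladner (1979). A proof for our setting is in the Appendix.

**Lemma 17.** Let $X$ be an expansion of $T=(M,K)$ with placement $g$.

1. The nodes $x$ and $g(x)$ satisfy the same members of $\Phi$.
2. For a path constraint $\alpha\in R$, we have $y\in\alpha_X(x)$ if and only if $M$ has an $\alpha$-walk from $g(x)$ to $g(y)$ that is proper in case $x\neq y$.
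3. If $T$ is sound, then $X\models R$.

*Proof.* Every sequence of edge steps in $X$ projects to $M$. Conversely, every sequence of edge steps in $M$ lifts to $X$, and the preimage can be chosen freely at each position. Part 1 follows by induction on the expression, with the induction hypothesis handling the tests.

Part 2 follows in the same way. If a walk in $M$ is proper, the preimages of its two ends can be chosen independently. If it is not proper, it lifts to a walk that stays at $x$.

By parts 1 and 2, whether a constraint holds at $x$, or at $(x,y)$, depends only on $g(x)$, on $g(y)$ and on whether $x=y$. Every combination of these that occurs in $X$ also occurs in $T^{(2)}$. This proves part 3. ∎

**Theorem 18.** For navigational $R$, a data-graph $G$ has a repair if and only if it has a placement in a sound template with at most $b_R$ nodes. In that case it has a repair with at most $|G|+b_R$ nodes.

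*Proof.* $\Longrightarrow$) Let $H\supseteq G$ be consistent, and take $\tau:H\to M$ from Lemma 16. Let $K$ be the set of nodes with exactly one preimage, and put $T=(M,K)$. The restriction of $\tau$ to $G$ is a placement.

The node constraints hold in $M$, and hence in $T^{(2)}$. Now let $\alpha\in R$ be a path constraint, and let $x,y$ be nodes of $T^{(2)}$ with images $m,m'$. By the choice of $K$, there are $x'\in\tau^{-1}(m)$ and $y'\in\tau^{-1}(m')$ that are distinct if $x\ne y$. An $\alpha$-walk from $x'$ to $y'$ in $H$ projects to an $\alpha$-walk from $m$ to $m'$, which is proper if $x\neq y$. By Lemma 17(2), $T$ is sound.

$\Longleftarrow$) Given a placement, add to $G$ one copy of each node of $M$ that has no preimage. Then add all the edges prescribed by $M$. The result is an expansion with at most $|G|+b_R$ nodes, and it is consistent by Lemma 17(3). ∎

In particular, the problem is in NP. To determine its complexity for each $R$, we use constraint satisfaction. For a finite relational structure $\Gamma$, the problem $\mathrm{CSP}(\Gamma)$ asks whether a given conjunction of relational atoms is satisfiable in $\Gamma$.

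By the theorem of Bulatov (2017) and Zhuk (2020), $\mathrm{CSP}(\Gamma)$ is in P if there is a homomorphism $s:\Gamma^4\to\Gamma$ satisfying $s(x,y,z,x)=s(y,x,y,z)$ for all $x,y,z$, and it is NP-complete otherwise. This form of the criterion is due to Siggers (2010) and to Kearnes, Marković and McKenzie (2014).

**Theorem 19.** For every finite set $R$ of navigational node and path constraints, ∃SUPERSET-REPAIR$(R)$ is in P or NP-complete. If P ≠ NP, it is decidable from $R$ which alternative holds.

*Proof.* A *morphism* from $T=(M,K)$ to a template $T'$ is a placement of $M$ in $T'$ that sends non-kings to non-kings. Morphisms compose, and a placement followed by a morphism is a placement.

Start with the finitely many sound templates with at most $b_R$ nodes, taken up to isomorphism. As long as one of them has a morphism to another, delete the former. Then replace each remaining template by one with the fewest nodes among the templates that have morphisms both to and from it. The replacement need not be sound. The resulting set $\mathcal T$ is computable from $R$ and has three properties:

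1. $G$ has a repair if and only if it has a placement in a member of $\mathcal T$.
2. There is no morphism between distinct members of $\mathcal T$.
3. Every morphism $e:T\to T$ with $T\in\mathcal T$ is bijective, and $e^{-1}$ is a morphism.

Property 1 follows from Theorem 18, and property 2 holds by construction. For property 3, note that $T$ has morphisms to and from the subtemplate induced by the image of $e$. By minimality $e$ is a permutation, so its inverse is one of its powers.

For $T=(M,K)\in\mathcal T$, let $\Gamma_T$ be the structure on the non-kings with the following relations, for all sorts $s,s'$, labels $a$ and kings $k$:

- the set $N_s$ of non-kings of sort $s$;
- the set of $a$-edges from $N_s$ to $N_{s'}$;
- the set of $a$-successors of $k$ in $N_s$, and the set of $a$-predecessors of $k$ in $N_s$.

If there are no non-kings, we regard $\mathrm{CSP}(\Gamma_T)$ as trivially in P.

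*Suppose that every $\mathrm{CSP}(\Gamma_T)$ is in P.* For each $T$, try the at most $(|G|+1)^{|K|}$ choices of preimages for the kings. Check the sorts of the chosen nodes and the edges among them. Extending such a choice to a placement is an instance of $\mathrm{CSP}(\Gamma_T)$ whose variables are the other nodes of $G$. By property 1, the repair problem is in P.

*Suppose that some $\mathrm{CSP}(\Gamma_T)$ is not in P.* It is then NP-complete, and we reduce it to the repair problem.

Each occurrence of a variable in an atom prescribes a sort. Call an instance *well-sorted* if these prescriptions agree for every variable. All other instances are unsatisfiable. Some well-sorted instance is unsatisfiable too, since otherwise the problem would be in P. We can substitute it for every instance that is not well-sorted, so it suffices to treat a well-sorted instance $I$.

Choose $t$ larger than the number of kings in every member of $\mathcal T$. Build $G_I$ from $T^{(t)}$ by adding a node of the prescribed sort for each variable. For each binary atom, add the corresponding edge between its variables. For each unary atom that refers to a king $k$, add the corresponding edge from or to $k$.

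A solution of $I$, together with the projection $T^{(t)}\to M$, is a placement of $G_I$ in $T$. So $G_I$ has a repair if $I$ is satisfiable.

Conversely, let $g$ be a placement of $G_I$ in some $T'\in\mathcal T$. Fewer than $t$ nodes are sent to kings. Hence every non-king of $T$ has a copy that $g$ sends to a non-king. Choose one such copy of each. Together with $K$, the chosen nodes induce a copy of $M$, and $g$ restricts on it to a morphism $e:T\to T'$.

By properties 2 and 3, we have $T'=T$, and $e^{-1}\circ g$ is a placement that fixes every king. No king can have a second preimage, so this placement sends all variables to non-kings. Its restriction to the variables is therefore a solution of $I$.

Finally, the structures $\Gamma_T$ are computable from $R$, and the criterion above can be tested by exhaustive search. ∎

The templates also determine the combined complexity.

**Theorem 20.** Given $G$ and a navigational set $R$ written without counters, deciding whether $G$ has a repair is NEXPTIME-complete. Hardness already holds for $\mathcal L(\neg)$.

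*Proof.* For membership, guess a template with at most $b_R$ nodes and a placement of $G$, and check that $T^{(2)}\models R$.

For hardness we use the following NEXPTIME-complete problem (Börger, Grädel, & Gurevich, 1997, Section 6.1). The input consists of a set of tiles with horizontal and vertical compatibility relations, a number $n$ in unary, and a word $w$ of at most $n$ tiles. The question is whether the $2^n\times2^n$ torus has a tiling whose row $0$ begins with $w$.

Use distinct values for $v$, $h$, the indices $1,\dots,2n$ and the tiles. A *cell* is a node with value $v$. The expressions $\mathit{bit}_i=\langle\downarrow[i^=]\rangle$ give it a $2n$-bit address in the torus, and $\mathit{tile}_s=\langle\downarrow[s^=]\rangle$ says that it carries the tile $s$.

Let $\mathit{right}$ and $\mathit{up}$ be the two translations of the torus, and let $\mathit{next}$ increment an address modulo $2^{2n}$. For each of these maps $f$, bit $i$ of the image of an address is a Boolean combination $f_i$ of the $\mathit{bit}_j$ of polynomial size. Put

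$$\mathit{wrong}_f(\gamma)=\bigcup_{i}\big([f_i]\,\gamma\,[\neg\mathit{bit}_i]\ \cup\ [\neg f_i]\,\gamma\,[\mathit{bit}_i]\big).$$

This selects the $\gamma$-related pairs whose second address is not the $f$-image of the first.

The node constraints require every cell to carry exactly one tile, to agree with $w$ if its address is one of the initial positions, and to satisfy

$$\langle\downarrow[v^=]\rangle\wedge\neg\langle\mathit{wrong}_{\mathit{next}}(\downarrow[v^=])\rangle.$$

With $\eta={\downarrow}[h^=]{\downarrow}$, we add for each $f\in\{\mathit{right},\mathit{up}\}$ the path constraint

$$[v^{\neq}]\eta\ \cup\ \eta[v^{\neq}]\ \cup\ \mathit{wrong}_f(\eta)\ \cup\bigcup_{(s,s')\text{ compatible for }f}[\mathit{tile}_s]\,\eta\,[\mathit{tile}_{s'}].$$

Let $G$ be a single cell without edges. A tiling gives a consistent superset. Take one cell per address, with edges to the next cell and to nodes representing its true bits and its tile, and add a hub. Conversely, in a consistent superset every address occurs. Choosing one cell for each address gives a tiling, by the path constraints. ∎

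*Proof of Theorem 5.* Part (a) is Theorem 4(2). Part (b) follows from Theorem 19 and Proposition 8. Part (c) follows from Theorem 13, Proposition 8 and Theorem 6. Part (d) is Corollary 7. ∎

## 4 Related Work

The closest work is that of Abriola et al. (2023a), from which we take the framework and case (a) of Theorem 5. Their undecidability result for path constraints builds on the study of consistent query answering by Barceló and Fontaine (2017). Later papers add preferences among repairs (Abriola et al., 2023b; Pardal et al., 2024).

Undecidability in the presence of a negation on binary relations is well established. Kostylev, Reutter and Vrgoč (2016) prove it for satisfiability of GXPath without data tests, and they also identify decidable fragments. Tan, Van den Bussche and Zhang (2014) prove it for finite satisfiability with difference and a single relation name. Göller, Lohrey and Lutz (2009) prove it for propositional dynamic logic (PDL) with intersection and negated atomic programs. Francis and Libkin (2017) obtain undecidability results for a variant of GXPath in which a path operator compares the data at its two ends. That operator is not part of our grammar. Encoding computations by two commuting functions is classical (Börger et al., 1997). Theorem 6 obtains such functions from a positive path constraint and one node negation.

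Attaching a separate model to each database element is the usual forest construction of description logics. Lemma 10 is a syntactic counterpart of the product construction for intersection used by Göller et al. (2009). The additional ingredient in Theorem 13 is the bounded set of protected values. A comparable NP bound on data complexity was proved by Pratt-Hartmann (2009) for two-variable logic with counting. Our proof does not need a decision procedure for finite satisfiability of PDL with loops or intersection. For recent work on that subject, see Bednarczyk and Swoboda (2026).

Section 3.3 combines filtration with the notion of a king from two-variable logic (Grädel, Kolaitis, & Vardi, 1997). The use of types as CSP templates comes from ontology-mediated querying (Bienvenu, ten Cate, Lutz, & Wolter, 2014; Lutz & Wolter, 2017). The passage to minimal, pairwise incomparable templates adapts the usual argument with cores. In our setting it must also account for template elements that can be used only once.

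## 5 Conclusions

We have determined which of the fragments $\mathcal L(O)$ contain a fixed set of constraints with an undecidable superset repair problem. For node constraints, they are exactly the fragments with path complement. When path constraints are allowed, they also include those that combine node negation with intersection or a data comparison. In every other case the problem is in NP for each fixed set. Table 1 summarizes the results.

| Optional operators | Node constraints | Node and path constraints |
|---|---|---|
| Neither $\neg$ nor co | P (Abriola et al., 2023a) | P (Abriola et al., 2023a) |
| $\neg$, but none of co, $\cap$, $=$, $\neq$ | NP-complete, with a dichotomy (Prop. 8, Th. 19) | NP-complete, with a dichotomy (Prop. 8, Th. 19) |
| $\neg$ and at least one of $\cap$, $=$, $\neq$, but not co | NP-complete (Prop. 8, Th. 13) | Undecidable (Th. 6) |
| co | Undecidable (Cor. 7) | Undecidable (Cor. 7) |

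*Table 1: Data complexity of the existence of superset repairs, for finite data-graphs and infinite $\Sigma_n$. Upper bounds hold for every fixed set of constraints and lower bounds for some fixed set. Inverse, star and the number of edge labels do not affect the entries.*

Theorem 13 is a result about fixed constraints. Its proof shows that $c_R$ exists but does not compute it, so it gives no algorithm when $R$ is part of the input. We also do not know whether the dichotomy of Theorem 19 extends to node constraints with intersection or data comparisons. A third question is whether subset repairs, which we have not treated, admit a classification for each individual set of constraints.

## 6 Appendix

*Proof of Lemma 10.* If $\alpha$ is $\epsilon$, an edge step or a test, put $S(\alpha)=\{(\epsilon,\alpha),(\alpha,\epsilon)\}$. For compound expressions, let $(\beta',\beta'')$ range over $S(\beta)$ and $(\gamma',\gamma'')$ over $S(\gamma)$, and put

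$$\begin{aligned}
S(\beta\cup\gamma)&=S(\beta)\cup S(\gamma),\\
S(\beta\gamma)&=\{(\beta',\beta''\gamma)\}\cup\{(\beta\gamma',\gamma'')\},\\
S(\beta\cap\gamma)&=\{(\beta'\cap\gamma',\ \beta''\cap\gamma'')\},\\
S(\beta^*)&=\{(\epsilon,\epsilon)\}\cup\{(\beta^*\beta',\ \beta''\beta^*)\}.
\end{aligned}$$

Part 1 follows by induction. For intersection we use that $(\beta'\cap\gamma')(\beta''\cap\gamma'')$ is contained in both $\beta'\beta''$ and $\gamma'\gamma''$.

We prove part 2 by induction as well. Let $y\in\alpha_G(x)$, and let $z$ separate $x$ from $y$.

- If $\alpha$ is atomic, then $x$ and $y$ are equal or adjacent. So $z\in\{x,y\}$, and one of the two pairs works.
- For a union, apply the induction hypothesis to the side that relates $x$ to $y$.
- For an intersection, apply it to both sides. Both splittings are at the same node $z$, so their componentwise intersection works.
- For $\alpha=\beta\gamma$, let $w$ be the intermediate node. Then $z$ separates $x$ from $w$ or $w$ from $y$, since otherwise two walks avoiding $z$ could be concatenated. Split the corresponding factor.
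- For $\alpha=\beta^*$, take a chain $x=x_0,\dots,x_k=y$ of $\beta$-steps. If $k=0$, then $z=x=y$ and $(\epsilon,\epsilon)$ works. Otherwise $z$ separates $x_i$ from $x_{i+1}$ for some $i$, and we split that step. ∎

*Proof of Lemma 16.* For each $\langle\alpha\rangle\in\Phi$, fix a nondeterministic automaton for $\alpha$ without empty transitions, treating each test as one letter. These automata can be chosen with $O(|R|)$ states in total.

The *type* $\tau(x)$ of a node records its sort, the members of $\Phi$ that it satisfies, and the states from which some walk starting at $x$ is accepted. Let $b_R=2^{O(|R|)}$ be the number of possible records. The nodes of $M$ are the types realized in $H$, each with its sort as its value. The edges of $M$ are the images of the edges of $H$.

We show by induction on $\varphi\in\Phi$ that $x$ satisfies $\varphi$ if and only if $\tau(x)$ does. Only the case $\varphi=\langle\alpha\rangle$ needs an argument. An $\alpha$-walk from $x$ projects to an $\alpha$-walk from $\tau(x)$, by the induction hypothesis for its tests.

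Conversely, take an accepting run on an $\alpha$-walk from $\tau(x)$. We show, from the end of the run backwards, that whenever the run is at node $m$ in state $s$, the type $m$ records $s$.

- At the end, $s$ is final and accepts the empty walk.
- An edge step from $(m,s)$ to $(m',s')$ comes from a step in $H$ between nodes $y,y'$ of types $m,m'$. Since $m'$ records $s'$, some walk from $y'$ is accepted from $s'$. Prefixing the step shows that $m=\tau(y)$ records $s$.
- For a test step at $m$, every node of type $m$ passes the test by the induction hypothesis. We can again prefix the step.

Hence $\tau(x)$ records an initial state, and $x$ satisfies $\langle\alpha\rangle$. ∎
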